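# An exponential inequality with the exact entropy rate for bounded degenerate U-statistics of order two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove an exponential inequality for U-statistics of order two with a bounded degenerate kernel and iid observations. The bound is non-asymptotic, and its leading term is the entropy functional of the large deviation principle. It locates upper quantiles from both sides and, up to absolute constants, implies the Giné–Latała–Zinn inequality in this setting. For a fixed kernel it shows that the logarithm of the tail probability is $-nI(t)+O(\log n)$ at almost every level $t>0$ where the rate $I$ is finite. We deduce the limit law of the p-value under the alternatives that correspond to such levels.

## 1 Introduction and the main inequality

Let $X_1,\dots,X_n$, $n\ge2$, be independent with common law $\mu$ on an arbitrary measurable space. Throughout, $h$ is a measurable symmetric kernel with

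$$\int h(x,y)\,\mu(dy)=0\ \text{ for all }x,\qquad 0<b=\sup|h|<\infty .$$

We study the upper tail of

$$U_n=\binom n2^{-1}\sum_{i<j}h(X_i,X_j).$$

Write $\|h\|_2$ for the norm in $L_2(\mu\times\mu)$ and put $\|h\|_*=\sup_x(\int h^2(x,y)\,\mu(dy))^{1/2}$. As an operator on $L_2(\mu)$, $h$ has norm $\|h\|_{op}$ and largest eigenvalue $\lambda$, with $0\le\lambda\le\|h\|_{op}\le\|h\|_2\le\|h\|_*$. The letters $C,C_0,C_1$ denote absolute constants, and $C$ may change from line to line.

Bickel and Ritov (1995), whose statistic is $(n-1)U_n/2$, bounded the tail with an exponent that is first quadratic and then linear in the deviation. Their bound has an additive error term, which is small when $b/\|h\|_*$ is suitably restricted. Giné, Latała and Zinn (2000) need no such restriction. They showed that, with $r=u/n$ and with probability at least $1-Ce^{-u}$,

$$U_n\le C\Big\{\|h\|_2\frac{\sqrt u}{n}+\|h\|_{op}\,r+\|h\|_*\,r^{3/2}+b\,r^2\Big\}.\tag{1.1}$$

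A bound in terms of four norms does not identify the exponent of a particular kernel. To describe that exponent, write for a kernel $g$ and measures $\nu,\nu'$

$$g\nu(x)=\int g(x,y)\,\nu(dy),\qquad g(\nu,\nu')=\iint g\,d\nu\,d\nu' .$$

Powers of kernels are taken pointwise. For a probability measure $\nu$, let $H(\nu)=\int f\log f\,d\mu$ if $\nu$ has density $f$, and $H(\nu)=\infty$ if it has no density. The large deviation principle (Eichelsbacher and Löwe, 1995) assigns to the event $\{U_n\ge t\}$ the rate

$$I(t)=\inf\{H(\nu):h(\nu,\nu)\ge t\}.$$

That is a limit theorem for fixed $h$ and $t$. Our aim is a single finite-sample inequality that has this rate and also contains (1.1).

For $r,\beta>0$ define

$$\Psi(r)=\sup_{H(\nu)\le r}h(\nu,\nu),\qquad V(r)=\sup_{H(\nu)\le r}h^2(\nu,\nu),$$

$$\Psi_\beta(r)=\sup_{H(\nu)\le r}\Big\{h(\nu,\nu)+\frac{r-H(\nu)}\beta\Big\}.$$

Thus $\Psi$ is a generalized inverse of $I$, and $r/\beta\le\Psi_\beta(r)\le\Psi(r)+r/\beta$. Moreover, $\Psi_\beta(r)=\Psi(r)$ when the left difference quotients of $\Psi$ at $r$ are all at least $1/\beta$.

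**Theorem 1.1** *Let $\beta>0$, $u\ge4$ and $r=u/n$. Let $k$ be an integer with $10\beta b\le k\le n/12$, and put $\varepsilon=k/n$. If*

$$t\ge\Psi_\beta(r)+\frac{5\beta V(r)}{n}\log\frac e\varepsilon ,$$

*then*

$$\mathrm P(U_n\ge t)\le\frac{4\beta t}{\varepsilon r}\,e^{-(1-4\varepsilon)u}.$$

To choose the parameters we need some elementary estimates. Put

$$v(r)=\|h\|_2^2+\|h\|_*^2\,r+b^2r^2 .$$

**Lemma 1.1** *Let $r>0$ and $v=v(r)$.*

i. *$\Psi(ar)\le a^2\Psi(r)$ for $a\ge1$.*

ii. *$\Psi(r)\le4\lambda r+6\|h\|_*r^{3/2}+2br^2\le8r\sqrt v$, and $V(r)\le16v$.*

iii. *If $H(\nu)\le r$, then $|h\nu|\le3\sqrt v$ and $\int(h\nu)^2d\nu\le75rv$.*

**Proof** Replacing $\nu$ by $a^{-1}\nu+(1-a^{-1})\mu$ divides $h(\nu,\nu)$ by $a^2$. By convexity it divides $H(\nu)$ by at least $a$. This gives (i).

Let $\nu$ have density $f$ and $H(\nu)\le r$. Split $f-1=g_1+g_2$, where $g_2=(f-1)1\{f>4\}$. The standard inequality $f\log f-f+1\ge3(f-1)^2/(2f+4)$ gives

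$$\int g_1^2\,d\mu\le4r,\qquad\int g_2\,d\mu\le\tfrac43r .$$

By degeneracy, $f$ may be replaced by $g_1+g_2$ in $h\nu$ and in $h(\nu,\nu)$. Hence

$$h(\nu,\nu)\le4\lambda r+\tfrac{16}3\|h\|_*r^{3/2}+\tfrac{16}9br^2,\qquad |h\nu|\le2\|h\|_*\sqrt r+\tfrac43br .$$

Since $f\le4+g_2$, we also have $h^2(\nu,\nu)\le16v$ and $h^2(\mu,\nu)\le4v$. Finally, the Cauchy–Schwarz inequality and $0\le g_2\le f$ give

$$\int(h\nu)^2d\nu\le8r\,h^2(\mu,\nu)+\tfrac83r\,h^2(\nu,\nu)\le75rv.\qquad\square$$

The first corollary is stated in terms of

$$I_\beta(t)=\inf_\nu\{H(\nu)+\beta(t-h(\nu,\nu))_+\}=\inf_{t'\le t}\{I(t')+\beta(t-t')\}.$$

This equals $I(t)$ whenever $I(t)<\infty$ and the left difference quotients of $I$ at $t$ are at most $\beta$. No convexity of $I$ is needed.

**Corollary 1.1** *For $t,\beta>0$ put $u=nI_\beta(t)$ and $d=1+\beta^2v(u/n)$. Then*

$$\mathrm P(U_n\ge t)\le\exp\Big\{-u+Cd\log\Big(e+\frac ud\Big)\Big\}.$$

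**Proof** Put $r=u/n$. We may assume that $t\le b$ and that $u\ge C_0d$ with $C_0$ large, since otherwise the claim is trivial. Then $r\le\beta t\le\beta b$, so $r^2\le\beta br\le d$ and $r\le d$.

Take $k=\lceil10d/r\rceil$. Then $k\ge10\beta b$ and $10d/u\le\varepsilon\le11d/u\le1/12$. Let $u'=u-80d\log(u/d)$ and $r'=u'/n$. For large $C_0$ we have $u'\ge u/2\ge4$.

If $H(\nu)\le r'$, the definition of $I_\beta$ gives $t\ge h(\nu,\nu)+(r-H(\nu))/\beta$. By Lemma 1.1(ii),

$$t\ge\Psi_\beta(r')+\frac{r-r'}\beta\ge\Psi_\beta(r')+\frac{5\beta V(r')}n\log\frac e\varepsilon .$$

The same definition gives $t\le\Psi(2r)+2r/\beta$, so $\beta t/r\le34\sqrt d$. Theorem 1.1, applied with $u'$, now yields

$$\mathrm P(U_n\ge t)\le\frac{28u}{\sqrt d}\exp\{-u+44d+80d\log(u/d)\}.\qquad\square$$

The bound has the shape of a chi-square tail, with $d$ in the role of the degrees of freedom. The order of the correction cannot be reduced in general. To see this, let $\mu$ be uniform on $\{-1,1\}^{2a}$, $a\ge2$, and let $h(x,y)=\langle x,y\rangle$. Since $\int e^{\langle m,x\rangle}\mu(dx)\le e^{|m|^2/2}$, we have $H(\nu)\ge h(\nu,\nu)/2$. Therefore $I_{1/2}(t)=t/2$.

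Take $\beta=1/2$ and $t=2u/n$, and let $n\to\infty$. Then $d\to1+a/2$, and

$$\mathrm P(U_n\ge t)\to\mathrm P(\chi^2_{2a}\ge2u+2a)\ge e^{-u-a}\frac{(u+a)^{a-1}}{(a-1)!}\ge\exp\Big\{-u-a+(a-1)\log\frac ua\Big\}.$$

For large $u/a$, the last exponent exceeds $-u$ by a positive absolute multiple of $d\log(e+u/d)$.

The second corollary has no parameter $\beta$ and is two-sided for each kernel.

**Corollary 1.2** *There is an absolute constant $C_1$ with the following property. Let $u\ge4$, $r=u/n$, $u^{-1/2}\le\delta\le1/2$, and*

$$R=\frac{C_1}n\sqrt{u\,v(r)\log(1/\delta)} .$$

*Then*

$$\mathrm P\big(U_n>(1+\delta)\Psi(r)+R\big)\le e^{-u}\le\mathrm P\big(U_n\ge(1-\delta)\Psi(r)-R\big).$$

**Proof** Write $v=v(r)$ and $\ell=\log(1/\delta)$, so that $\log2\le\ell\le u$.

*Upper bound.* Since $\mathrm EU_n^2\le4v/n^2$, Chebyshev's inequality settles any bounded range of $u$ once $C_1$ is large. If $\delta n<48$, then $n^2<48^2u$, and $R\ge C_1\sqrt\ell\,bu^{3/2}/n^2>b$. So assume that $u$ is large and $\delta n\ge48$. Take

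$$u'=(1+\delta/3)u,\qquad r'=u'/n,\qquad k=\lceil\delta n/48\rceil,\qquad\beta=\frac1{600}\sqrt{\frac u{v\ell}} .$$

Then $\delta/48\le\varepsilon\le\delta/24$. Since $v\ge b^2r^2$, we also have $10\beta b\le n/(60\sqrt{u\ell})\le k$. Apply Theorem 1.1 with $u'$ and

$$t=\Psi(r')+\frac{r'}\beta+\frac{5\beta V(r')}n\log\frac e\varepsilon .$$

Lemma 1.1 and $\log(e/\varepsilon)\le C\ell$ give $t\le(1+\delta)\Psi(r)+R$ and $\beta t/r'\le C\sqrt u$. Moreover, $(1-4\varepsilon)u'\ge(1+\delta/8)u$. Hence

$$\mathrm P(U_n\ge t)\le Cu\,e^{-u-\sqrt u/8}\le e^{-u}.$$

*Lower bound.* By Lemma 1.1(i), there is $\nu$ with $H(\nu)\le(1-\delta/2)r$ and $h(\nu,\nu)\ge(1-\delta)\Psi(r)-R/3$. Let $\mathrm P_\nu$ denote sampling from $\nu$. The Hoeffding decomposition under $\nu$ is

$$U_n=h(\nu,\nu)+\frac{Z_n}n+W_n,\qquad Z_n=2\sum_{i=1}^n\{h\nu(X_i)-h(\nu,\nu)\}.\tag{1.2}$$

Here $W_n$ is a $\nu$-degenerate U-statistic with kernel bounded by $4b$, and $\mathrm E_\nu W_n^2\le V(r)/\binom n2\le64v/n^2$. The inequalities of Chebyshev and Bernstein, the latter with Lemma 1.1(iii), give

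$$\mathrm P_\nu(W_n<-R/3)\le\frac{576}{C_1^2u\ell},\qquad \mathrm P_\nu(Z_n<-nR/3)\le\exp\Big\{-\frac{C_1^2\ell}{72(75+C_1/3)}\Big\}.$$

Both are at most $\delta/16$ for large $C_1$. So $A=\{U_n\ge(1-\delta)\Psi(r)-R\}$ has $\mathrm P_\nu(A)\ge1-\delta/8$. The data processing inequality gives $nH(\nu)\ge-\mathrm P_\nu(A)\log\mathrm P(A)-\log2$. Since $\delta u\ge2$,

$$-\log\mathrm P(A)\le\frac{(1-\delta/2)u+\log2}{1-\delta/8}\le u.\qquad\square$$

With $\delta=1/2$, the corollary and Lemma 1.1(ii) give (1.1), with $\lambda$ in place of $\|h\|_{op}$. With $\delta=u^{-1/2}$, they show that $U_n$ has an upper $e^{-u}$ quantile $c_n(u)$ such that

$$|c_n(u)-\Psi(r)|\le C\|h\|_2\frac{\sqrt{u\log u}}n+C\sqrt{\frac{\log u}u}\,\big(\|h\|_*r^{3/2}+br^2\big),\qquad u\ge4 .$$

Thus the last three terms of (1.1) are replaced by $\Psi(r)$, with constant one, and the error is controlled on both sides.

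For example, suppose that $\lambda>0$, with normalized eigenfunction $\varphi$. The density $1+\sqrt r\,\lambda\varphi/\|h\|_*$ shows that $\Psi(r)\ge\lambda^3r/\|h\|_*^2$ for $r\le1$. For a fixed kernel of this kind,

$$c_n(u)=\Psi(u/n)\Big\{1+O\Big(\sqrt{\frac{\log u}{u}}\Big)\Big\}\qquad\text{uniformly in }4\le u\le n .$$

We have not optimized absolute constants. When $R$ dominates $\Psi(r)$, as it does in the Gaussian range, the lower bound in Corollary 1.2 is uninformative. In that range the upper bounds of Houdré and Reynaud-Bouret (2003), who gave explicit constants for (1.1), and of Major (2007) may be numerically better.

Several other lines of work are close to ours. Eichelsbacher and Schmock (2003) proved a moderate deviation principle for fixed kernels, and Bolthausen (1986) obtained Laplace asymptotics for fixed smooth functionals. Finite-sample bounds with an entropy rate are the subject of nonlinear large deviations (Chatterjee and Dembo, 2016). For quadratic forms on the discrete cube, scaled as here, the free energy estimates of Jain, Koehler and Risteski (2019) and of Augeri (2021) have errors of order $n^{2/3}$ and $n^{1/2}$. Augeri also gives a tail bound with a shifted level. Eldan (2020) obtains logarithmic errors when the eigenvalues decay exponentially. Note that a free energy estimate combined with Chernoff's bound yields at most the convex minorant of $I$. On a finite alphabet, the method of types (Csiszár, 1998) gives a polynomial prefactor, and Agrawal (2020) gives a bound shaped like Corollary 1.1. In both, the alphabet size takes the place of $d$.

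Section 2 contains the proof of Theorem 1.1. Section 3 treats the p-values of goodness-of-fit tests.

## 2 Proof of Theorem 1.1

We construct a probability density $q$ with respect to $\mu^n$ that is large at every point of $\{U_n\ge t\}$. It is built by predicting each observation from the earlier ones, as in Dawid (1984), and by mixing over a parameter, as in Robbins (1970). Orabona and Jun (2024) derive concentration inequalities for means in this way. Estimating the local field of a quadratic form from a random subsample is also used by Jain, Koehler and Risteski (2019).

The difficulty is that $h(\nu,\nu)$ need be neither convex nor concave in $\nu$. Let $L$ be the empirical measure of the data. In place of a tangent we use the secant identity

$$h(L,L)-h(\nu,\nu)=\int(hL+h\nu)\,d(L-\nu).$$

This suggests comparing $L$ with a solution of $d\nu\propto e^{\theta(hL+h\nu)}d\mu$. The function $hL$ can be learned from earlier observations. The function $h\nu$ may depend on the data in an unstable way, so we learn it from an auxiliary sample drawn from $\nu$. The auxiliary sample is then integrated out by Jensen's inequality, the step known as "bits back" (Hinton and van Camp, 1993).

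We now give the details. With the parameters of the theorem, put

$$N=n-k,\qquad\gamma=\frac\beta N\sum_{j=k}^{n-1}\frac1j,\qquad w_a=h+a\gamma h^2,\quad a=0,\dots,4 .$$

Since $\gamma\le\beta/k$, we have $\gamma b\le1/10$. So $|w_1|,|w_3|\le1.3|h|$. Since $N\ge11n/12$ and the harmonic sum is at most $\log(e/\varepsilon)$, we also have $4\gamma\le5\beta n^{-1}\log(e/\varepsilon)$. The assumption on $t$ therefore gives $t\ge r/\beta$ and

$$w_4(\nu,\nu)+\frac{r-H(\nu)}\beta\le t\qquad\text{if }H(\nu)\le r.\tag{2.1}$$

Apply (2.1) to $(\nu+z\mu)/(1+z)$, and use the degeneracy of $h$ and $h^2\ge0$. This gives

$$w_4(\nu,\nu)\le(1+z)^2t\qquad\text{if }H(\nu)\le(1+z)r,\ z\ge0.\tag{2.2}$$

Let $\mathbf x=(x_1,\dots,x_n)$ and $\mathbf y=(y_1,\dots,y_n)$. For $0\le\tau\le\beta$ and $k\le j\le n-1$ define

$$G_j(\cdot)=\prod_{i=1}^j\Big(1+\frac\tau jw_1(\cdot,x_i)\Big)\Big(1+\frac\tau jw_3(\cdot,y_i)\Big).$$

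Every factor lies in $[0.87,1.13]$. Put

$$p_\tau(\mathbf x,\mathbf y)=\prod_{j=k}^{n-1}\frac{G_j(x_{j+1})\,G_j(y_{j+1})}{(\int G_j\,d\mu)^2}.$$

The function $G_j$ depends only on the first $j$ pairs $(x_i,y_i)$. Integrating out the pairs from last to first shows that $p_\tau$ is a probability density with respect to $\mu^{2n}$. Let $\pi$ range over the permutations of $\{1,\dots,n\}$, and define

$$q_\tau(\mathbf x)=\frac1{n!}\sum_\pi\int p_\tau(\mathbf x_\pi,\mathbf y)\,\mu^n(d\mathbf y),\qquad q=\frac1\beta\int_0^\beta q_\tau\,d\tau .$$

These are probability densities with respect to $\mu^n$.

From now on $\mathbf x$ is fixed, $L=n^{-1}\sum_i\delta_{x_i}$, and $U_n$ is evaluated at $\mathbf x$. Write $\Lambda(g)=\log\int e^g\,d\mu$. We consider pairs $(\theta,\nu)$ such that

$$0<\theta\le\beta,\qquad\frac{d\nu}{d\mu}=e^{\theta\phi-\Lambda(\theta\phi)},\qquad\phi=w_1L+w_3\nu .\tag{2.3}$$

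**Lemma 2.1** *If (2.3) holds and $0\le\tau\le\theta$, then*

$$\log q_\tau(\mathbf x)\ge\frac{\tau N}\theta\Big\{2H(\nu)+\theta\big(U_n-w_4(\nu,\nu)\big)\Big\}-nH(\nu).$$

**Proof** Let $\pi$ be a uniform random permutation. Independently, let $Y_1,\dots,Y_n$ be iid with law $\nu$. In this proof, $\mathrm E$ averages over $\pi$ and $\mathbf Y$, and $G_j$ is formed from $(\mathbf x_\pi,\mathbf Y)$.

The density $f$ of $\nu$ is positive, so $q_\tau(\mathbf x)=\mathrm E\{p_\tau(\mathbf x_\pi,\mathbf Y)/\prod_if(Y_i)\}$. By Jensen's inequality,

$$\log q_\tau(\mathbf x)\ge\sum_{j=k}^{n-1}\mathrm E\Big\{\log G_j(x_{\pi(j+1)})+\log G_j(Y_{j+1})-2\log\int G_j\,d\mu\Big\}-nH(\nu).\tag{2.4}$$

Consider first the normalizing constants. Maclaurin's inequality states that the average product of $j$ out of $n$ positive numbers is at most the $j$th power of their mean. Hence, pointwise,

$$\mathrm EG_j\le\Big(1+\frac\tau jw_1L\Big)^j\Big(1+\frac\tau jw_3\nu\Big)^j\le e^{\tau\phi}.$$

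The functional $\Lambda$ is convex, $\Lambda(0)=0$, and $\Lambda(\theta\phi)=\theta\int\phi\,d\nu-H(\nu)$. Another use of Jensen's inequality gives

$$\mathrm E\log\int G_j\,d\mu\le\Lambda(\tau\phi)\le\frac\tau\theta\Lambda(\theta\phi)=\tau\{w_1(L,\nu)+w_3(\nu,\nu)\}-\frac\tau\theta H(\nu).\tag{2.5}$$

For the other terms, use $\log(1+s)\ge s-s^2/(2(1-|s|))$, valid for $|s|<1$. Since $1.3^2<2\cdot0.87$, we get, pointwise and for $a=1,3$,

$$\sum_{j=k}^{n-1}j\log\Big(1+\frac\tau jw_a\Big)\ge\sum_{j=k}^{n-1}\Big(\tau w_a-\frac{\tau\beta}jh^2\Big)=N\tau w_{a-1}.\tag{2.6}$$

For $i\le j$, the pair $(\pi(j+1),\pi(i))$ is uniform over ordered pairs of distinct indices. The pairs $(x_{\pi(j+1)},Y_i)$ and $(x_{\pi(i)},Y_{j+1})$ have law $L\times\nu$, and $(Y_{j+1},Y_i)$ has law $\nu\times\nu$. None of these laws depends on $i$ or $j$. So (2.6) yields

$$\sum_j\mathrm E\log G_j(x_{\pi(j+1)})\ge N\tau\{U_n+w_2(L,\nu)\},$$

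$$\sum_j\mathrm E\log G_j(Y_{j+1})\ge N\tau\{w_0(L,\nu)+w_2(\nu,\nu)\}.$$

Insert these bounds and (2.5) into (2.4). The terms evaluated at $(L,\nu)$ cancel, because $w_0+w_2=2w_1$. The terms evaluated at $(\nu,\nu)$ sum to $-N\tau w_4(\nu,\nu)$, because $2w_3-w_2=w_4$. $\square$

Next we choose $\theta$ and $\nu$ together. We want $H(\nu)$ to equal $r$, and to be larger when $\theta$ is small. The extra entropy pays for the small weight that the mixture $q$ gives to such $\theta$. Put

$$m(\theta)=r\max\Big\{1,\frac r{4\theta t}\Big\}.$$

Note that $m(\beta)=r$, since $t\ge r/\beta$.

**Lemma 2.2** *For every $\mathbf x$ there is a solution of (2.3) such that either $H(\nu)=m(\theta)$, or $\theta=\beta$ and $H(\nu)\le r$.*

**Proof** Let $K\subset L_2(\mu)$ be the closed convex set of probability densities with values in $[e^{-6\beta b},e^{6\beta b}]$. We identify a density with its measure. On $K$, the entropy $H$ is continuous and at most $6\beta b$. Choose $\theta_0\in(0,\beta)$ with $m(\theta_0)>6\beta b$, and let $\Pi$ be the projection of the real line onto $[\theta_0,\beta]$.

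For $f\in K$ put $\phi_f=w_1L+w_3f$, so that $|\phi_f|\le3b$. Then

$$T(\theta,f)=\Big(\Pi\big(\theta+m(\theta)-H(f)\big),\ e^{\theta\phi_f-\Lambda(\theta\phi_f)}\Big)$$

maps $[\theta_0,\beta]\times K$ into itself. The operator $f\mapsto w_3f$ is Hilbert–Schmidt, hence compact. The map $(\theta,\phi)\mapsto e^{\theta\phi-\Lambda(\theta\phi)}$ is Lipschitz for the $L_2$ norm on $[\theta_0,\beta]\times\{|\phi|\le3b\}$. So $T$ is continuous and has relatively compact range.

By Schauder's theorem, such a map of a nonempty closed convex subset of a Banach space into itself has a fixed point $(\theta,f)$. This point solves (2.3). The choice of $\theta_0$ excludes $\theta=\theta_0$. If $\theta_0<\theta<\beta$, then $H(f)=m(\theta)$. If $\theta=\beta$, then $H(f)\le m(\beta)=r$. $\square$

**Proof of Theorem 1.1** Fix $\mathbf x$ with $U_n\ge t$, and take $(\theta,\nu)$ from Lemma 2.2. Write

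$$H=H(\nu),\qquad D=U_n-w_4(\nu,\nu),\qquad z=(H/r-1)_+ .$$

We claim that

$$H+\theta D\ge r\Big(1+\frac z2\Big),\qquad\theta\ge\frac r{4t(1+z)}.\tag{2.7}$$

There are three cases.

- If $\theta=\beta$ and $H\le r$, then $z=0$. The claim follows from (2.1) and $\beta\ge r/t$.
- If $H=m(\theta)=r$, then $z=0$ and $\theta\ge r/(4t)$. Also $D\ge0$ by (2.1).
- If $H=m(\theta)>r$, then $H=(1+z)r$ and $\theta t=r/(4(1+z))$. By (2.2),
$$\theta D\ge-\theta t\,z(2+z)\ge-rz/2 .$$

This proves (2.7).

Now let $(1-\varepsilon)\theta\le\tau\le\theta$. Then $\tau N/\theta\ge(1-2\varepsilon)n$, and $2H+\theta D\ge0$ by (2.7). Lemma 2.1 and $H\le(1+z)r$ give

$$\begin{aligned}
\log q_\tau(\mathbf x)&\ge n\{(1-2\varepsilon)(H+\theta D)-2\varepsilon H\}\\
&\ge u\{1-4\varepsilon+z(\tfrac12-3\varepsilon)\}\\
&\ge(1-4\varepsilon)u+z ,
\end{aligned}$$

where the last step uses $\varepsilon\le1/12$ and $u\ge4$. Integrate over these values of $\tau$, and use (2.7) and $e^z\ge1+z$. We obtain

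$$q(\mathbf x)\ge\frac{\varepsilon\theta}\beta\,e^{(1-4\varepsilon)u+z}\ge\frac{\varepsilon r}{4\beta t}\,e^{(1-4\varepsilon)u}.$$

This holds at every point of $\{U_n\ge t\}$. The density $q$ was defined without reference to the fixed points, so no measurable selection is needed. Since $\int q\,d\mu^n=1$, Markov's inequality completes the proof. $\square$

## 3 Application to testing

Consider the test of the hypothesis $\mu$ that rejects for large values of $U_n$. The examples in Bickel and Ritov (1995) are of this form: Pearson's test, Neyman's smooth test with bounded scores, and tests based on kernel density estimates. In this section the kernel is fixed and may have infinite rank.

Let $S_n(t)=\mathrm P(U_n\ge t)$ be the null tail, so that the p-value is $S_n(U_n)$. Under a fixed alternative, the fluctuations of its logarithm are typically of order $\sqrt n$. To identify them, as in the theory of Lambert and Hall (1982), one needs $\log S_n$ with an error $o(\sqrt n)$. Corollary 1.1 provides this accuracy. It requires no smoothness or definiteness of the kernel, and no uniqueness or nondegeneracy of the measures that attain $I(t)$.

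**Theorem 3.1** *Let $t>0$. Suppose that $I$ is finite near $t$ and differentiable at $t$.*

i. *As $n\to\infty$, $\ \log S_n(t)=-nI(t)+O(\log n)$. The implied constant may depend on $h$, $\mu$ and $t$.*

ii. *If the observations are iid with a law $F$ such that $h(F,F)=t$, then*

$$\frac{\log S_n(U_n)+nI(t)}{\sqrt n}\ \xrightarrow{\ d\ }\ N\big(0,\ 4I'(t)^2\operatorname{Var}_F hF(X_1)\big).$$

Since $I$ is monotone, the assumption holds at Lebesgue almost every $t>0$ with $I(t)<\infty$. The limit in (ii) is a point mass if its variance vanishes.

**Proof** Put $\theta=I'(t)$. Fix a real $z$ and let $t_n=t+z/\sqrt n$.

*Upper bound.* Since $I$ is nonnegative and differentiable at $t$, there is $\beta_0\ge\theta$ such that $I(t')\ge I(t)-\beta_0|t'-t|$ for all $t'$. Take $\beta=\beta_0+1$. Then $I_\beta(t)=I(t)$, and for $t'\le t_n$,

$$I(t')+\beta(t_n-t')\ge I(t)+(t_n-t')-\beta_0|z|/\sqrt n .$$

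Also $I_\beta(t_n)\le I(t_n)=I(t)+O(n^{-1/2})$. So the infimum defining $I_\beta(t_n)$ may be restricted to $t_n-t'=O(n^{-1/2})$. Differentiability and $\beta\ge\theta$ then give

$$I_\beta(t_n)=I(t)+\theta z/\sqrt n+o(n^{-1/2}).$$

The quantity $d$ in Corollary 1.1 stays bounded, and hence

$$\log S_n(t)\le-nI(t)+O(\log n),\qquad\log S_n(t_n)\le-nI(t)-\theta z\sqrt n+o(\sqrt n).\tag{3.1}$$

*A minimizer.* Take densities $f_j$ that form a minimizing sequence for $I(t)$. Their entropies are bounded, so they are uniformly integrable. By the Dunford–Pettis theorem, a subsequence converges weakly in $L_1(\mu)$ to the density $f$ of some $\nu$. Along it, $hf_j\to hf$ boundedly and pointwise. With uniform integrability this gives $h(f_j,f_j)\to h(\nu,\nu)$.

Since $H$ is weakly lower semicontinuous, $\nu$ attains $I(t)$. We have $\nu\ne\mu$ because $t>0$. Moreover $h(\nu,\nu)=t$, since otherwise mixing with $\mu$ would lower the entropy and preserve the constraint.

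Let $\nu'$ have density proportional to $e^{2\theta h\nu}$, and put $\nu_a=(1-a)\nu+a\nu'$. As $a\downarrow0$,

$$(1-a)H(\nu)+aH(\nu')\ge H(\nu_a)\ge I\big(h(\nu_a,\nu_a)\big)=H(\nu)+2a\theta\,h(\nu,\nu'-\nu)+o(a).$$

So the functional $H(\cdot)-2\theta h(\nu,\cdot)$ is no larger at $\nu$ than at $\nu'$. By the Gibbs variational principle, its unique minimizer is $\nu'$. Thus $\nu=\nu'$, that is,

$$\log f=I(t)+2\theta(h\nu-t).$$

In particular, $\theta>0$ and $h\nu$ has positive variance under $\nu$.

*Lower bound.* Use the decomposition (1.2) with this $\nu$. The likelihood ratio is

$$\prod_if(X_i)=\exp\{nI(t)+\theta Z_n\}.$$

Apply Corollary 1.2 and Lemma 1.1(ii) to $-W_n$ under $\nu$, with $u=\log n$ and $\delta=1/2$. They give a constant $M>0$ such that $\mathrm P_\nu(nW_n<-M\log n)\le1/n$ for large $n$.

The normal approximation assigns probability of order $n^{-1/2}\log n$ to the event

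$$B_n=\{M\log n\le Z_n-z\sqrt n\le2M\log n\}.$$

By the Berry–Esseen theorem its error is $O(n^{-1/2})$. So for large $n$, the event $B_n\cap\{nW_n\ge-M\log n\}$ has $\mathrm P_\nu$-probability at least $n^{-1/2}$. On this event $U_n\ge t_n$. Changing the measure back to $\mu^n$ gives

$$\log S_n(t_n)\ge-nI(t)-\theta z\sqrt n-O(\log n).\tag{3.2}$$

Part (i) follows from (3.1) and (3.2) with $z=0$. The same bounds show that the monotone functions

$$z\mapsto n^{-1/2}\{\log S_n(t+z/\sqrt n)+nI(t)\}$$

converge pointwise to $-\theta z$, and therefore uniformly on compact sets. Under $F$, the central limit theorem of Hoeffding (1948) states that $\sqrt n(U_n-t)$ converges in law to $N(0,4\operatorname{Var}_F hF(X_1))$. Substituting this variable for $z$ proves (ii). $\square$
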